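# On the solvability of coercive variational inequalities with weakly upper semicontinuous operators in separable reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $K$ be a nonempty closed convex subset of a separable reflexive Banach space. We consider coercive set-valued operators with nonempty, convex, weakly compact values that are weakly upper semicontinuous on bounded sets. We show that the generalized variational inequality on $K$ is solvable for all such operators if and only if $\operatorname{dist}(x_n-x+y,K)\to0$ whenever $x_n,x,y\in K$ and $x_n\to x$ weakly. In Hilbert spaces and in subspaces of $L^p(0,1)$, $1<p<\infty$, the same criterion holds for single-valued operators. As an application, the obstacle problem in $W^{1,p}_0$ on a bounded open subset of $\mathbb R^N$ is solvable for all coercive, weakly sequentially continuous operators exactly when $p>N$. The necessity of the criterion fails in a nonseparable reflexive space. For single-valued operators it fails in a separable uniformly convex space.

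**Keywords** Generalized variational inequality · Coercivity · Weak continuity · Normal cone · Obstacle problem

**Mathematics Subject Classification** 47H04 · 47J20 · 49J40 · 46B20

## 1 Introduction

Most existence theorems for variational inequalities on unbounded sets have two kinds of hypotheses. A coercivity condition keeps approximate solutions bounded, and a condition of monotonicity type allows one to pass to the limit; see [1–3,7,10,11]. In finite dimensions continuity can replace the second hypothesis [6]. For equations, weak continuity can replace it [3,18]. In this paper we ask on which convex sets this replacement is possible.

Throughout, $X$ is a real reflexive Banach space, $B_r$ is its closed ball of radius $r$ about $0$, and $K\subseteq X$ is nonempty, closed and convex. Weak convergence is denoted by $\rightharpoonup$. For $T:K\rightrightarrows X^*$, the problem GVI$(K,T)$ asks for $\bar x\in K$ and $\bar x^*\in T(\bar x)$ with
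$$\langle \bar x^*,\bar x-u\rangle\le0,\quad\forall u\in K.$$
Equivalently, $-\bar x^*$ belongs to the normal cone $N_K(\bar x)$. For a single-valued operator $F$ we write VI$(K,F)$.

We use the following terminology.

(i) $T$ is *admissible* if its values are nonempty, convex and weakly compact, and it is upper semicontinuous (u.s.c.) on bounded sets for the weak topologies of $X$ and $X^*$. Equivalently, its values are nonempty and convex, and its graph over each $K\cap B_r$ is weakly compact. By the Eberlein–Šmulian theorem, a single-valued operator is admissible if and only if it is weakly sequentially continuous.

(ii) $T$ is *coercive* if, for some $x^{ref}\in K$,
$$\inf_{x^*\in T(x)}\langle x^*,x-x^{ref}\rangle/\|x\|\to\infty\quad\text{as }\|x\|\to\infty,\ x\in K.$$

(iii) $K$ is *asymptotically homogeneous* if, for all $x,y\in K$ and every sequence $(x_n)$ in $K$,
$$x_n\rightharpoonup x\quad\Rightarrow\quad\operatorname{dist}(x_n-x+y,K)\to0.$$

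Property (iii) says that a weakly null displacement which is feasible at one point of $K$ is almost feasible at every other point. We also consider two conditions from [6,7,11]:

(I) for some $x^{ref}\in K$, the set $\{x\in K:\inf_{x^*\in T(x)}\langle x^*,x-x^{ref}\rangle<0\}$ is bounded;

(II) for some open ball $\Omega$ and some $x^{ref}\in K\cap\Omega$, we have $\langle x^*,x-x^{ref}\rangle\ge0$ whenever $x\in K\cap\partial\Omega$ and $x^*\in T(x)$.

Clearly coercivity implies (I), and (I) implies (II).

For continuous maps in $\mathbb R^n$, condition (II) gives a solution [6]. Infinite-dimensional results of this kind were obtained under pseudomonotonicity in the sense of Karamardian [11] or of Brézis [10], and by Fakhar and Zafarani [7] for quasimonotone or 0-segmentary closed operators. Corollary 2.1 of [7] asserts that (II) gives a solution for u.s.c. operators on bounded closed convex subsets of a reflexive space, with no hypothesis of this type. It is deduced from a theorem that requires 0-segmentary closedness, and for admissible operators the assertion fails. Indeed, (II) is vacuous on a bounded set, and Frasca and Villani [8] found a continuous affine operator on a Hilbert ball whose variational inequality has no solution. Ricceri's theorem for weak*-continuous operators (see [17]) needs no monotonicity, but it assumes a nonempty relative interior and coercivity outside a compact set.

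We determine the sets $K$, bounded or not, for which the implication asserted in [7, Corollary 2.1] holds for all admissible operators. When $X$ is separable, they are exactly the asymptotically homogeneous sets (Theorem 2.3). We have not found such a characterization in the literature.

The proof of necessity requires a substitute for the duality mapping, which is not weakly continuous even in $L^p(0,1)$, $p\ne2$ [15]. We call an admissible $J:X\rightrightarrows X^*$ *duality-like of order $p>1$* if, for some constant $C$,
$$\langle x^*,x\rangle\ge\|x\|^p\quad\text{and}\quad\|x^*\|\le C\|x\|^{p-1},\qquad\forall x\in X,\ x^*\in J(x).\tag{1}$$
The identity of a Hilbert space is an example. The next lemma is proved in the Appendix.

**Lemma 1.1**

(i) *Every separable reflexive space has a duality-like operator of order $2$.*

(ii) *If $X$ is isomorphic to a subspace of $L^p(0,1)$, $1<p<\infty$, then $X$ has a duality-like operator of order $p$ which is single-valued and norm continuous.*

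We also use the following case of the Bartle–Graves theorem.

**Lemma 1.2** [14] *If $E$ is a finite-dimensional subspace of $X$, there is a norm continuous map $\sigma:E^*\to X^*$ such that $\sigma(f)|_E=f$ and $\|\sigma(f)\|\le2\|f\|$ for all $f\in E^*$.*

## 2 Main results

We begin with an existence theorem that holds in every reflexive space. We then construct unsolvable problems on sets that are not asymptotically homogeneous, and deduce the characterization. Finally, we show that its hypotheses on $X$ cannot be omitted.

**Theorem 2.1** *Let $K$ be a nonempty closed convex subset of a reflexive space $X$. Consider the statements:*

(a) *$K$ is asymptotically homogeneous;*

(b) *the graph of $N_K$ is weakly sequentially closed in $X\times X^*$;*

(c) *GVI$(K,T)$ has a solution for every admissible $T$ satisfying* (II).

*Then* (a)$\Rightarrow$(b)$\Rightarrow$(c).

*Proof* Assume (a). Let $x_n\rightharpoonup x$ and $x_n^*\rightharpoonup x^*$, where $x_n\in K$ and $x_n^*\in N_K(x_n)$. Given $y\in K$, choose $y_n\in K$ with $y_n-x_n\to y-x$ in norm. Then
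$$\langle x^*,y-x\rangle=\lim\langle x_n^*,y_n-x_n\rangle\le0,$$
which proves (b).

Assume (b), and let $T$ be admissible and satisfy (II). Put $K_\Omega=K\cap\operatorname{cl}\Omega$, and let $M>0$ bound the norms of the elements of $T(K_\Omega)$. Fix a finite-dimensional subspace $E$ containing $x^{ref}$, and take $\sigma$ from Lemma 1.2. For $f$ in $\Delta=\{f\in E^*:\|f\|\le M\}$, define
$$\varphi_f(u)=\langle\sigma(f),u\rangle+3M\operatorname{dist}(u,E),\qquad S(f)=\operatorname{argmin}_{K_\Omega}\varphi_f .$$
Give $K_\Omega$ the weak topology. The function $(f,u)\mapsto\varphi_f(u)$ is lower semicontinuous on $\Delta\times K_\Omega$, and $f\mapsto\min_{K_\Omega}\varphi_f$ is continuous. Hence $S$ has a closed graph and nonempty convex values. We apply the Kakutani–Fan–Glicksberg theorem to
$$(x,f)\mapsto S(f)\times\{x^*|_E:x^*\in T(x)\}$$
on $K_\Omega\times\Delta$. It yields $x_E\in K_\Omega$ and $x_E^*\in T(x_E)$ such that $x_E\in S(f)$ for $f=x_E^*|_E$.

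The functional $\sigma(f)-x_E^*$ vanishes on $E$ and has norm at most $3M$. If $x_E\in\partial\Omega$, then (II) therefore gives
$$\varphi_f(x_E)-\varphi_f(x^{ref})=\langle x_E^*,x_E-x^{ref}\rangle+\langle\sigma(f)-x_E^*,x_E\rangle+3M\operatorname{dist}(x_E,E)\ge0 .$$
So in all cases the minimum of $\varphi_f$ over $K_\Omega$ is attained at a point of $\Omega$. As in the core argument of [2,7], convexity shows that it is also the minimum over $K$. Thus $x_E$ minimizes $\varphi_f$ on $K$.

Subgradients of $\operatorname{dist}(\cdot,E)$ vanish on $E$ and have norm at most $1$. By the sum rule, there is $z_E^*\in N_K(x_E)$ with
$$\|z_E^*\|\le5M,\qquad(z_E^*+x_E^*)|_E=0 .$$
Order the subspaces $E$ by inclusion, and let $(\bar x,\bar x^*,\bar z^*)$ be a weak cluster point of the bounded net $(x_E,x_E^*,z_E^*)$. Then $\bar x^*\in T(\bar x)$ and $\bar z^*=-\bar x^*$. By (b) and the Eberlein–Šmulian theorem, the graph of $N_K$ meets each closed ball of $X\times X^*$ in a weakly compact set. Hence $-\bar x^*\in N_K(\bar x)$. ∎

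For the converse we first extract a sequence of functionals from the failure of (a). It is essential that $R$ and $\gamma$ below do not depend on $R'$.

**Lemma 2.1** *Suppose that $K$ is not asymptotically homogeneous. Then there are $R,\gamma>0$ with the following property. For every $R'\ge R$ there exist points $x_0,u_1,u_2,\dots\in K\cap B_R$, a weak neighborhood $W$ of $x_0$, and a weakly null sequence $(g_k)$ in $X^*$ with $\|g_k\|\le2$, such that*
$$\langle g,u_k-v\rangle\ge\gamma,\qquad\forall k\ge1,\quad g\in[g_k,g_{k+1}],\quad v\in K\cap W\cap B_{R'}.\tag{2}$$

*Proof* Choose $x,y,x_n\in K$ and $\delta>0$ with $x_n\rightharpoonup x$ and $\operatorname{dist}(x_n-x+y,K)\ge\delta$ for all $n\ge1$. By separation, there are functionals $e_n$ of norm one such that
$$\langle e_n,v\rangle\le\langle e_n,x_n-x+y\rangle-\delta,\quad\forall v\in K.$$
Passing to a subsequence, we may assume that $e_n\rightharpoonup e$ and that $f_n=e_n-e$ satisfies $\langle f_n,x_n\rangle\to L$. Then there are $\eta_n\to0$ with
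$$\langle f_n,v\rangle\le L-\delta+\langle e,y-v\rangle+\eta_n,\quad\forall v\in K.\tag{3}$$

Let $A=\{y,x_1,x_2,\dots\}\subseteq B_{r_0}$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For $u\in A$ and $r\ge r_0$, put
$$\rho_r(u)=\inf_V\ \lim_{n\to\mathcal U}\ \sup\{\langle f_n,v\rangle:v\in K\cap V\cap B_r\},$$
where $V$ ranges over the weak neighborhoods of $u$. This number is nondecreasing in $r$. It is nonnegative, since $v=u$ is allowed, and (3) gives $\rho_r(y)\le L-\delta$. Therefore
$$m:=\sup_{r\ge r_0}\ \inf_{u\in A}\rho_r(u)\in[0,L-\delta].$$
Set $\lambda=\delta/(2L)\le1/2$ and $\gamma=\lambda\delta/4$. Choose $R\ge r_0$ so that $\rho_R>m-\gamma$ on $A$.

Now let $R'\ge R$. Some $x_0\in A$ has $\rho_{R'}(x_0)<m+\gamma$. Hence there are a weak neighborhood $W$ of $x_0$ and a set $N_0\in\mathcal U$ such that, for $n\in N_0$,
$$\sup_{K\cap W\cap B_{R'}}f_n<m+\gamma,\qquad\langle f_n,x_n\rangle>L-\gamma,\qquad\langle f_n,x\rangle>-\gamma.\tag{4}$$

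We select $n_1<n_2<\cdots$ in $N_0$ and put $g_k=f_{n_k}$. The index $n_1$ is arbitrary. Suppose that $n_k$ has been chosen. The set $\{v:\langle g_k,v\rangle>L-\gamma\}$ is a weak neighborhood of $x_{n_k}$, and $\rho_R(x_{n_k})>m-\gamma$. Also, $\langle g_k,x_n\rangle>-\gamma$ for all large $n$. So we can find $n_{k+1}>n_k$ in $N_0$ and $v_k\in K\cap B_R$ with
$$\langle g_k,v_k\rangle>L-\gamma,\qquad\langle g_{k+1},v_k\rangle>m-\gamma,\qquad\langle g_k,x_{n_{k+1}}\rangle>-\gamma .$$
For $u_k=(1-\lambda)v_k+\lambda x_{n_{k+1}}$ we obtain
$$\langle g_k,u_k\rangle>(1-\lambda)L-\gamma\ge m+\delta/2-\gamma\ge m+3\gamma,$$
$$\langle g_{k+1},u_k\rangle>m+\lambda(L-m)-\gamma\ge m+3\gamma .$$
Together with the first inequality in (4), these give (2). ∎

The next construction moves every candidate solution along an infinite polygonal path. This idea goes back to Klee's maps without fixed points [12]. Here the path lies in $X^*$ and tends weakly to zero.

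**Theorem 2.2** *Suppose that $X$ has a duality-like operator $J$ and that $K$ is not asymptotically homogeneous. Then there are $\varepsilon>0$, $x_0\in K$ and a map $\Psi:X\to X^*$ with bounded range, continuous both for the weak and for the norm topologies, such that*
$$T(v)=\varepsilon J(v-x_0)-\Psi(v)$$
*is admissible and coercive, and GVI$(K,T)$ has no solution.*

*Proof* Take $p,C$ from (1) and $R,\gamma$ from Lemma 2.1. Choose $\varepsilon>0$ with
$$\varepsilon\sup_{t\ge0}\,(2RCt^{p-1}-t^p)<\gamma,\tag{5}$$
and apply the lemma with $R'=R+(2/\varepsilon)^{1/(p-1)}$. There are $h_1,\dots,h_l\in X^*$ such that the function
$$d(v)=\sum_{i=1}^l\langle h_i,v-x_0\rangle^2$$
satisfies $\{d<1\}\subseteq W$. Choose $r>0$ such that $d(v)>1/2$ implies $\|v-x_0\|\ge r$, and put $\kappa=\varepsilon r^p$.

Let $g:[1,\infty)\to X^*$ be the piecewise affine path with $g(k)=g_k$. Define
$$G(v)=\begin{cases}g\big(1/(1-d(v))\big),&d(v)<1,\\[2pt]0,&d(v)\ge1,\end{cases}$$
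$$\theta(v)=\min\Big\{1,\ 2(1-d(v))^++\kappa^{-1}|\langle G(v),v-x_0\rangle|\Big\},\qquad\Psi(v)=\theta(v)G(v).$$
Then $\|\Psi\|\le2$.

In a weak neighborhood of a point where $d<1$, the map $\Psi$ is a norm continuous function of finitely many functionals. Let $d(\bar v)\ge1$, so that $\Psi(\bar v)=0$. Since $g(t)\rightharpoonup0$ as $t\to\infty$, both $G(v)$ and $\Psi(v)$ tend weakly to $0$ as $v\to\bar v$ weakly. If $v\to\bar v$ in norm, then also $\theta(v)\to0$. Thus $\Psi$ has both continuity properties, and $T$ is admissible. It is coercive by (1).

Let $v\in K$, $v^*\in T(v)$ and $t=\|v-x_0\|$. We show that $(v,v^*)$ is not a solution.

If $\|v\|>R'$, then $\langle v^*,v-x_0\rangle\ge\varepsilon t^p-2t>0$.

If $\theta(v)<1$, then $d(v)>1/2$ and $|\langle\Psi(v),v-x_0\rangle|<\kappa$. Hence $\langle v^*,v-x_0\rangle>\varepsilon r^p-\kappa=0$.

In the remaining case $\|v\|\le R'$ and $\theta(v)=1$. Then $d(v)<1$, so $v\in W$ and $\Psi(v)\in[g_k,g_{k+1}]$ for some $k$. Since $\|u_k-x_0\|\le2R$, it follows from (1), (2) and (5) that
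$$\langle v^*,v-u_k\rangle\ge\varepsilon(t^p-2RCt^{p-1})+\gamma>0.\qquad∎$$

We can now state the characterization.

**Theorem 2.3** *Let $X$ be a separable reflexive space or a Hilbert space, and let $K\subseteq X$ be nonempty, closed and convex. Then* (a), (b), (c) *of Theorem 2.1 and the following statements are equivalent:*

(d) *GVI$(K,T)$ has a solution for every admissible $T$ satisfying* (I);

(e) *GVI$(K,T)$ has a solution for every admissible coercive $T$.*

*If $X$ is a Hilbert space or is isomorphic to a subspace of $L^p(0,1)$, $1<p<\infty$, they are also equivalent to:*

(f) *VI$(K,F)$ has a solution for every coercive $F:K\to X^*$ which is both norm continuous and weakly sequentially continuous.*

*Proof* Theorem 2.1 gives (a)$\Rightarrow$(b)$\Rightarrow$(c), and (c)$\Rightarrow$(d)$\Rightarrow$(e)$\Rightarrow$(f) is immediate. Suppose that (a) fails. Apply Theorem 2.2 with $J$ from Lemma 1.1(i), or with the identity in a Hilbert space. This shows that (e) fails. If $J$ is the identity or comes from Lemma 1.1(ii), then $T$ is single-valued and norm continuous, so (f) fails. ∎

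For the obstacle problem the criterion gives a sharp threshold. The negative part uses periodic holes of critical capacity, as in Cioranescu and Murat [4].

**Corollary 2.1** *Let $D\subset\mathbb R^N$ be nonempty, bounded and open, and let $1<p<\infty$. Let $X=W_0^{1,p}(D)$, $\psi\in X$ and $K=\{u\in X:u\ge\psi\}$. Then each of* (a)–(f) *holds if and only if $p>N$.*

*Proof* We use the norm $\|\nabla u\|_p$, so that $X$ embeds in $L^p(0,1)$. By Theorem 2.3 it suffices to examine (a). After a translation we may assume that $\psi=0$.

Let $p>N$, and let $x_n,x,y\in K$ with $x_n\rightharpoonup x$. Then $x_n\to x$ uniformly. For each $t>0$ we therefore have $x_n-(x-t)^++y\in K$ for large $n$. Hence
$$\limsup_n\operatorname{dist}(x_n-x+y,K)\le\|\min(x,t)\|,$$
and the right side tends to $0$ with $t$.

Let $p\le N$. Choose a closed cube $Q\subset D$ and $x\in K$ with $x=1$ on $Q$. Divide $Q$ into $n^N$ equal cubes of side $\ell$. In each of them, let $U_s$ denote the concentric open ball of radius $s$, and set
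$$\operatorname{cap}(s)=\min\Big\{\int|\nabla w|^p:\ w\in W_0^{1,p}(U_{\ell/2}),\ w\ge1\text{ on }U_s\Big\}.$$
This function is continuous and tends to $0$ as $s\to0$, because $p\le N$. Moreover, $\operatorname{cap}(\ell/4)$ is a positive constant times $\ell^{p-N}$. For large $n$ there is thus an $s<\ell/4$ with $\operatorname{cap}(s)=\ell^N$.

Let $z_n$ be the sum of the corresponding minimizers over all the small cubes. Then $0\le z_n\le1$ and $\|\nabla z_n\|_p^p=|Q|$, while $\|z_n\|_p=O(\ell)$ by Poincaré's inequality. Hence $x-z_n\in K$ and $x-z_n\rightharpoonup x$.

If (a) held, the choice $y=0$ would give functions $v_n\ge z_n$ with $v_n\to0$ in $X$. For large $n$, the mean value $\mu$ of $v_n$ is then at most $1/2$ on at least half of the small cubes. On such a cube $Q'$, take a cutoff function $0\le\zeta\le1$ that equals $1$ on $U_{\ell/4}$, is supported in $U_{\ell/2}$, and satisfies $|\nabla\zeta|\le8/\ell$. The function $2\zeta(v_n-\mu)$ competes in the definition of $\operatorname{cap}(s)$. By Poincaré's inequality on $Q'$,
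$$\ell^N\le C(N,p)\int_{Q'}|\nabla v_n|^p .$$
Summation gives $|Q|/2\le C(N,p)\|v_n\|^p$, a contradiction. ∎

*Remark 2.1*

(1) Closed affine subspaces are asymptotically homogeneous. So is every set $L^{-1}(K_0)$, where $L:X\to\mathbb R^m$ is a continuous linear surjection and $K_0$ is nonempty, closed and convex. Indeed, if $S$ is a linear right inverse of $L$, then $x_n-x+y-SL(x_n-x)\in K$.

(2) Every nonempty box $\{x\in\ell^p:a_i\le x_i\le b_i\}$, with infinite bounds allowed, is asymptotically homogeneous. To see this, replace the first $m$ coordinates of $x_n$ by those of $y$, and let first $n$ and then $m$ tend to infinity. The positive cone of $L^p(0,1)$ is not: take $x=1$, $y=0$, and let $x_n-x$ be the Rademacher functions.

(3) A bounded asymptotically homogeneous set is norm compact. Indeed, taking for $y$ a strongly exposed point of $K$ shows that weakly convergent sequences in $K$ converge in norm. Thus Theorem 2.1 is of interest mainly for unbounded sets.

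We finally show that the hypotheses on $X$ in Theorem 2.3 cannot be omitted. The first example amplifies a small defect by iterating mixed $\ell^p(\ell^q)$ sums. Qiu [16] used such an iteration to estimate UMD constants.

**Theorem 2.4**

(i) *There are a separable, uniformly convex and uniformly smooth space $X$ and a closed convex set $K\subseteq X$, not asymptotically homogeneous, such that VI$(K,F)$ has a solution for every weakly sequentially continuous $F$ satisfying* (II). *Moreover, no coercive map $X\to X^*$ is weakly sequentially continuous.*

(ii) *There are a nonseparable reflexive space $X$ and a closed convex set $K\subseteq X$ for which* (c) *holds and* (a) *fails.*

*Proof* In both parts,
$$Y=\Big(\bigoplus_{n\ge1}Y_n\Big)_2,\qquad X=\ell^2\oplus_2Y,\qquad K=K_0\times Y,$$
where the $Y_n$ are reflexive spaces chosen below and $K_0\subseteq\ell^2$ is nonempty, closed and convex. When $K_0$ is the unit ball, (a) fails: take $x_n=(e_n,0)$, $x=0$ and $y=(e_1,0)$.

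Let $T$ be admissible, and single-valued in part (i). Suppose that it satisfies (II), with $\Omega$ of center $z$ and radius $\rho$. Let $M$ bound $T$ on $K_\Omega$. We shall prove that
$$\max_{x^*\in T(x)}\langle x^*,x-x^{ref}\rangle\ge0,\quad\forall x\in K\cap\Omega.\tag{6}$$
This implies that $x^{ref}$ itself is a solution. Indeed, for $u\in K$ take $x=x^{ref}+t(u-x^{ref})$ and let $t\downarrow0$. We obtain $x^*\in T(x^{ref})$ with $\langle x^*,u-x^{ref}\rangle\ge0$. Kneser's minimax theorem then gives one $x^*$ that works for all $u$.

Fix $x\in K\cap\Omega$. Let $\pi_n$ be the projection of $X$ onto $Y_n$, and put
$$x_n=x-\pi_n(x-z),\qquad r_n=(\rho^2-\|x_n-z\|^2)^{1/2}\in(0,\rho].$$
Then $x_n\to x$ in norm. For $w$ in the unit ball of $Y_n$, the point $x_n+r_nw$ lies in $K_\Omega$, and it lies on $\partial\Omega$ if $\|w\|=1$. These points tend weakly to $x$ as $n\to\infty$, uniformly in $w$.

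(i) Define $Y_0=\mathbb R$ and $Y_{n+1}=\ell^2(Y_n)\oplus_4\ell^2(Y_n)$. We call the two summands *rows*. The space $X$ is a separable Banach lattice built by $\ell^2$- and $\ell^4$-sums, so it is 2-convex and 4-concave with constants one. Such a lattice is uniformly convex and uniformly smooth [13, Theorem 1.f.1].

Put $a=5^{-1/4}$ and
$$\nu(s,t,u)=\big((s^2+u^2)^{2/3}+|t|^{4/3}\big)^{3/4}.$$
For $s,t,u\ge0$, Hölder's inequality gives $a(s+t+u)\le\nu(s,t,u)$, with equality only if $s=u=2t$. By compactness there is $c\in(0,1)$ such that
$$a(s+t+u)\le c\,\nu(s,t,u)\quad\text{whenever }0\le s\le t,\ u\ge0.\tag{7}$$

*Claim.* If $G$ is a weakly continuous map from the unit ball of $Y_n$ to $Y_n^*$ and $\eta>0$, then some unit vector $w$ satisfies $\langle G(w),w\rangle<c^n\|G(w)\|+\eta$.

This is trivial for $n=0$. Assume it for $n$, and let $G$ be given on the unit ball of $Y_{n+1}$. We choose successively three coordinate embeddings $\iota_1,\iota_2,\iota_3:Y_n\to Y_{n+1}$, at distinct positions, and unit vectors $w_i\in Y_n$. Put $y_0=0$ and $y_i=y_{i-1}+a\iota_iw_i$. The vector $w_i$ is obtained by applying the inductive hypothesis to
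$$w\mapsto\iota_i^*G(y_{i-1}+a\iota_iw).$$
With $b_i=\|\iota_i^*G(y_i)\|$, the point $y_i$ belongs to
$$V_i=\{y:\ \langle G(y),\iota_iw_i\rangle<c^nb_i+\eta,\ \ \|\iota_i^*G(y)\|>b_i-\eta\},$$
which is relatively weakly open in the unit ball.

Take $\iota_1$ in the first row and $\iota_2$ in the second. Take $\iota_3$ in the first row if $b_1\le b_2$, and in the second row otherwise. All the points used then lie in the unit ball, and $\|y_3\|=1$. The unit ball of a sufficiently distant coordinate space lies in any prescribed weak neighborhood of $0$. We can therefore choose the positions so that $y_2\in V_1$ and $y_3\in V_1\cap V_2$.

Let $s=\min(b_1,b_2)$ and $t=\max(b_1,b_2)$. The formula for the dual norm gives $\|G(y_3)\|\ge\nu(s,t,b_3)-3\eta$. By (7),
$$\langle G(y_3),y_3\rangle<c^na(s+t+b_3)+3\eta\le c^{n+1}\|G(y_3)\|+6\eta .$$
Since $\eta$ is arbitrary, the claim follows.

Write $T=F$ and apply the claim to $w\mapsto F(x_n+r_nw)|_{Y_n}$ with $\eta=1/n$. We get unit vectors $w_n\in Y_n$ for which (II) yields
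$$0\le\langle F(x_n+r_nw_n),x_n-x^{ref}\rangle+\rho\,(c^nM+1/n).$$
Letting $n\to\infty$ gives (6).

For the last assertion of (i), take $K_0=\ell^2$, so that $K=X$. If $F$ were weakly sequentially continuous and coercive with reference point $x^{ref}$, the same would be true of $F-b^*$ for every $b^*\in X^*$. Hence $F(x^{ref})=b^*$ for every $b^*$, which is absurd.

(ii) Let $\Gamma$ be uncountable, and let $Y_n$ be the $\ell^\infty$-sum of $n$ copies of $\ell^2(\Gamma)$. Denote its unit coordinate vectors by $e_{i,\alpha}$, where $1\le i\le n$ and $\alpha\in\Gamma$.

Suppose that (6) fails at $x$. By upper semicontinuity there is $\beta>0$ such that, for all large $n$,
$$\langle x^*,x_n-x^{ref}\rangle<-\beta\quad\text{whenever }x^*\in T(x_n+r_nw),\ w\in Y_n,\ \|w\|\le1.$$
Fix such an $n$ with $n\beta>\rho M$. By (II),
$$\langle x^*,e_{i,\alpha}\rangle>\beta/\rho\tag{8}$$
for all $x^*\in T(x_n+r_ne_{i,\alpha})$.

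By upper semicontinuity, (8) persists on a relative weak neighborhood of $x_n+r_ne_{i,\alpha}$ in $K_\Omega$. Each functional has only finitely many coordinates exceeding a given positive number in modulus. Hence for each $\alpha$ there is a finite set $\Phi(\alpha)\subset\Gamma$ with the following property. For every $i$, inequality (8) holds on $T(x_n+r_n\sum_je_{j,\alpha_j})$ whenever $\alpha_i=\alpha$ and $\alpha_j\notin\Phi(\alpha)$ for all $j\ne i$.

Since $\Gamma$ is uncountable, there is a $k$ such that $|\Phi(\alpha)|\le k$ for infinitely many $\alpha$. Among $q$ such indices, at most $kq$ ordered pairs $(\alpha,\alpha')$ satisfy $\alpha'\in\Phi(\alpha)$. A random $n$-element subset contains on average at most $kn(n-1)/(q-1)$ such pairs with $\alpha\ne\alpha'$. For large $q$ we thus find $\alpha_1,\dots,\alpha_n$ with $\alpha_j\notin\Phi(\alpha_i)$ for all $i\ne j$.

The vector $w=\sum_je_{j,\alpha_j}$ has norm one. By (8), every $x^*\in T(x_n+r_nw)$ satisfies $\langle x^*,w\rangle>n\beta/\rho>M$, a contradiction. ∎

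*Remark 2.2* On the set $K$ of Theorem 2.4(i), every coercive problem with a single-valued admissible operator is solvable. By Theorem 2.3, some coercive problem with a set-valued admissible operator is not. So the set-valued formulation is needed for a criterion valid in all separable reflexive spaces. We do not characterize single-valued solvability in general spaces. Also, the operators produced by Theorem 2.2 are nonlocal, so the negative part of Corollary 2.1 makes no assertion about differential operators.

## Appendix

*Proof of Lemma 1.1* (i) As in van Dulst's renorming argument [5], we regard $X$ as a subspace of $Z=C[0,1]$. Let $P_k$ be the partial sum projections of a Schauder basis of $Z$, with $P_0=0$. The norm
$$|z|=\sup_{0\le k<l}\|(P_l-P_k)z\|$$
is equivalent to $\|\cdot\|$ and dominates it. For this norm, all the operators $P_l-P_k$ and $I-P_k$ have norm at most one. We also write $|\cdot|$ for the dual norm.

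Let $\mathcal G$ be the set of pairs $(x,z^*)\in X\times Z^*$ such that
$$|z^*\circ P_k|\le6|P_kx|\quad\text{and}\quad22\langle z^*,P_kx\rangle\ge|P_kx|^2,\qquad\forall k.\tag{9}$$
Define $J(x)=\{22z^*|_X:(x,z^*)\in\mathcal G\}$. Letting $k\to\infty$ in (9) gives $|z^*|\le6|x|$ and (1) with $p=2$. Each $P_k$ has finite rank, so $\mathcal G$ is closed for the product of the weak and weak* topologies. Hence the graph of $J$ over each ball is weakly compact. The values of $J$ are convex, and it remains to show that they are nonempty.

Clearly $0\in J(0)$. Let $x\ne0$. The sequence $|P_kx|$ increases to $|x|$. For each $j\in\mathbb Z$ with $4^j<|x|$, let $k_j$ be the first $k$ with $|P_kx|>4^j$, and put
$$Q_j=P_{k_j}-P_{k_{j-1}-1}.$$
Then $|Q_jx|\ge\frac34\,4^j$. Choose $\zeta_j\in Z^*$ with $|\zeta_j|=1$ and $\langle\zeta_j,Q_jx\rangle=|Q_jx|$, and set $z_j^*=\zeta_j\circ Q_j$. For every $k$,
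$$\langle z_j^*,P_kx\rangle=|Q_jx|-\langle\zeta_j,(I-P_k)Q_jx\rangle\ge0 .$$
This number equals $|Q_jx|$ if $|P_kx|>4^j$. Moreover, $z_j^*\circ P_k=0$ if $|P_kx|\le4^{j-1}$.

Put $z^*=\sum_j4^jz_j^*$. Fix $k$ and let $r=|P_kx|$. Then
$$|z^*\circ P_k|\le\sum_{4^{j-1}<r}4^j\le6r .$$
If $r>0$, take $j$ with $4^j<r\le4^{j+1}$. Then
$$\langle z^*,P_kx\rangle\ge\tfrac34\,16^j\ge\tfrac3{64}\,r^2\ge r^2/22 .$$
Thus (9) holds.

(ii) It suffices to treat $X=L^p(0,1)$. Indeed, if $i$ is an isomorphic embedding into $L^p(0,1)$, we can use a positive multiple of $i^*Ji$. The formula below is a classical test function in the theory of martingale inequalities; cf. [9].

Let $(h_n)_{n\ge0}$ be the Haar system in its usual order. For $x=\sum a_nh_n$, put
$$d_n=a_nh_n,\qquad S_n=\Big(\sum_{k\le n}d_k^2\Big)^{1/2},\qquad S=\lim_nS_n .$$
The function $S_n$ has a constant value $s_n$ on the support of $h_n$. Define
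$$J(x)=\sum_ns_n^{p-2}a_nh_n=\sum_nS_n^{p-2}d_n,$$
where a term is read as zero wherever $d_n=0$.

We use Paley's theorem (see [13]): for $1<r<\infty$, a Haar series converges in $L^r$ if and only if its square function belongs to $L^r$, and the two $L^r$-norms are equivalent. For $\alpha>0$ and $0\le t<1$, the quotient $(1-t^\alpha)/(1-t)$ lies between $1$ and $\alpha$. Hence, with $S_{-1}=0$ and constants depending only on $\alpha$,
$$S_n^{2\alpha-2}d_n^2\asymp S_n^{2\alpha}-S_{n-1}^{2\alpha}.\tag{10}$$
For $\alpha=p-1$, summing (10) shows that the square function of $J(x)$ is comparable to $S^{p-1}$. Thus $J(x)\in L^{p'}$, where $p'=p/(p-1)$, and $\|J(x)\|_{p'}\le C\|x\|_p^{p-1}$. For $\alpha=p/2$ we get
$$\langle J(x),x\rangle=\int\sum_nS_n^{p-2}d_n^2\asymp\int S^p\asymp\|x\|_p^p .$$
So a positive multiple of $J$ satisfies (1).

The $n$th Haar coefficient of $J(x)$ is a continuous function of $a_0,\dots,a_n$. Since $J$ is bounded on bounded sets, it is weakly sequentially continuous.

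Finally, consider the map $\Lambda:\ell^2\to\ell^2$ given on scalar sequences by $\Lambda(d)=(S_n^{p-2}d_n)_n$. Its coordinates are continuous, and (10) gives
$$\sum_{n>m}\Lambda(d)_n^2\le C\big(\|d\|^{2p-2}-S_m^{2p-2}\big),\qquad m\ge-1 .$$
Therefore $\Lambda$ is norm continuous and $\|\Lambda(d)\|\le C\|d\|^{p-1}$. Its superposition operator is thus continuous from $L^p(0,1;\ell^2)$ to $L^{p'}(0,1;\ell^2)$. By Paley's theorem, $J$ is norm continuous. ∎
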